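\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathrsfs}
\usepackage{enumerate}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb E}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Hfrak}{\mathfrak H}
\newcommand{\Cfrak}{\mathfrak C}
\newcommand{\Cscr}{\mathscr C}
\newcommand{\Wscr}{\mathscr W}
\newcommand{\Ycal}{\mathcal Y}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Ecal}{\mathcal E}

\begin{document}
\begin{frontmatter}

\title{On the Least Number of Moments in a Parametric Spectral Estimation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many real linear moments, chosen freely but independently of the prior, determine a spectral density in the parametric family of Ferrante, Pavon, and Zorzi for every continuous coercive matrix prior. Complex models with $m\geq2$ channels and autoregressive order $p\geq1$ have $m^2(2p+1)$ real parameters. We prove that the least number of moments for these models is exactly $m^2(2mp+1)$, and that sampling the spectrum attains it. If the moments must be given by measures without atoms, as the state covariance of a filter bank is, the least number lies between $(4m-3)m^2p$ and $4m^3p$. In that class, consecutive covariance lags are optimal up to a factor $1+O(1/m)$.
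\end{abstract}

\end{frontmatter}

\section{Introduction}\label{SecIntro}

This paper concerns uniqueness in multivariate spectral estimation under moment constraints, in the framework of \cite{BGL00} and \cite{GL03}. Let $y(t)$ be a zero-mean stationary $\Cbb^m$-valued signal with spectral density $\Phi$. The parametric method of \cite{FPZ10} has three steps.

\begin{enumerate}[Step 1.]
\item Choose a filter bank $x(t+1)=Ax(t)+By(t)$, with transfer function $G(z)=(zI-A)^{-1}B$. Here $A\in\Cbb^{n\times n}$ is Schur stable, $B\in\Cbb^{n\times m}$ has rank $m$, and $(A,B)$ is reachable.

\item Choose a \emph{prior} $\Psi$, that is, a continuous positive definite $m\times m$ function on the unit circle $\Tbb$, and form the densities
\begin{equation}\label{family}
\Phi_C=(CG)^{-1}\Psi(CG)^{-*},\qquad C\in\Cscr_+.
\end{equation}
The set $\Cscr_+$ of normalized minimum phase factors is recalled in Section~\ref{SecProb}. Its real dimension is $m(2n-m)$.

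\item Select $C$ by matching the state covariance,
\begin{equation}\label{statecov}
\int G\Phi_CG^*=\E\,x(t)x(t)^*.
\end{equation}
\end{enumerate}

An integral with no measure indicated is taken over $\Tbb$ against $d\theta/2\pi$. The system (\ref{statecov}) has as many independent real equations as unknowns.

For $m=1$ the solution is unique for every prior. This fact underlies the parametrization of rational covariance extensions; see \cite{BLGM95} and \cite{GL03}. For $m>1$, priors of the form $\psi I$ were treated in \cite{FPZ10}. Existence for all priors was proved in \cite{ZB19}, where uniqueness was posed as a question. Our starting point is \cite{Zhu17}. That paper shows that $C$ is a smooth coordinate for the original parameter of \cite{FPZ10}. It then tests the differential of the moment map against one particular moment, and obtains well-posedness for priors that satisfy a trace identity. Dependence on a scalar prior is studied in \cite{Zhu20}. For the different family of \cite{Georgiou06}, \cite{Zhu19} gives a numerical counterexample to uniqueness, and reports that no singular Jacobian had been found for (\ref{family}). The related uniqueness question in multivariable analytic interpolation is discussed in \cite{CL20}.

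In this method the filter bank both defines the family (\ref{family}) and supplies the moments (\ref{statecov}). The two roles can be separated. One may keep the family and match any linear functionals of the spectrum, for instance the state covariance of another filter bank. We call a set of moments \emph{universal} if it determines $C$ for every prior. The moments are thus fixed first, and the prior remains free to be tuned afterwards, as in the scalar theory. We ask how small a universal set can be.

Our answer is for $m\geq2$ and \emph{regular} filter banks of order $p\geq1$, meaning that $n=m(p+1)$ and $[B,AB,\dots,A^pB]$ is nonsingular. This is the generic case for these dimensions. It includes covariance extension, where (\ref{family}) describes a vector autoregression of order $p$ driven by noise with spectrum $\Psi$. The model has $m^2(2p+1)$ real parameters, and we prove the following.

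\begin{itemize}
\item The least number of real moments in a universal set is exactly $m^2(2mp+1)$ (Theorem~\ref{thm_exact}). Hence (\ref{statecov}) does not determine $C$ for every prior, and neither does any other choice of the same number of linear moments.

\item This minimum is attained by values of the spectrum at single frequencies. If the moments must be given by measures without atoms, the least number lies between $(4m-3)m^2p$ and $4m^3p$ (Theorem~\ref{thm_nonatomic}). Excluding atoms therefore doubles the count as $m\to\infty$. The upper bound comes from consecutive covariance lags, so no design of the measuring filter bank can improve on them by more than the factor $4m/(4m-3)$.
\end{itemize}

The two constructions of universal sets work for all filter banks, regular or not. Throughout, the coefficients are complex, as in \cite{Zhu17}.

The paper is organized as follows. Section~\ref{SecProb} formulates the problem and eliminates the prior from it. Section~\ref{SecExact} gives the exact count for arbitrary moments. Section~\ref{SecLags} shows that finitely many covariance lags are universal, and Section~\ref{SecNonatomic} proves the lower bound for moments without atoms.

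\section{Problem formulation and a criterion for uniqueness}\label{SecProb}

We use the variable $\zeta=z^{-1}$ and put
\[
H(\zeta):=(I-\zeta A)^{-1}B=zG(z),\qquad r:=n-m.
\]
For a rational matrix $F$, let $F^*(\zeta):=F(1/\bar\zeta)^*$. A square rational matrix is called \emph{outer} here if it is analytic and invertible on the closed unit disc. We write $\Hfrak_m$ for the Hermitian $m\times m$ matrices and $e_1,\dots,e_m$ for the standard basis of $\Cbb^m$.

Let $\Cfrak$ be the real space of all $C\in\Cbb^{m\times n}$ such that $CB$ is lower triangular with real diagonal. The parameter set $\Cscr_+$ is the open subset of $\Cfrak$ on which this diagonal is positive and $CH$ is outer. With $W=CH$ we have $W(0)=CB$ and $\Phi_C=W^{-1}\Psi W^{-*}$. By reachability, $W$ determines $C$.

A \emph{moment} is a continuous real linear functional on $C(\Tbb;\Hfrak_m)$. It has the form
\[
\langle Y,\Phi\rangle=\int_\Tbb\tr(\Phi\,dY)
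\]
for a finite $\Hfrak_m$-valued measure $Y$. A \emph{moment space} is a finite-dimensional real vector space $\Ycal$ of such measures. Let $\nu$ be the sum of the total variations of a basis of $\Ycal$. When convenient, we identify each $Y\in\Ycal$ with its density with respect to $\nu$. The space is \emph{nonatomic} if $\nu$ has no atoms. It is \emph{universal} if, for every prior $\Psi$, the moment map
\begin{equation}\label{tau}
\tau_\Ycal\colon\Cscr_+\to\Ycal',\qquad C\mapsto\langle\,\cdot\,,\Phi_C\rangle
\end{equation}
into the dual space $\Ycal'$ is injective.

\begin{prob}
Given the filter bank $G$, find the least dimension of a universal moment space, and the least dimension of a nonatomic one.
\end{prob}

\subsection{Eliminating the prior}

The next criterion rests on the separation argument that is standard in moment theory; cf.\ \cite{KN77}.

\begin{prop}\label{prop_criterion}
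A moment space $\Ycal$ is universal if and only if, for any two distinct $C_1,C_2\in\Cscr_+$, there is $Y\in\Ycal$ such that
\begin{equation}\label{RY}
R_Y:=W_1^{-*}YW_1^{-1}-W_2^{-*}YW_2^{-1}
\end{equation}
is a nonzero positive semidefinite measure. Here $W_i=C_iH$.
\end{prop}
\begin{pf}
We have $\langle Y,\Phi_{C_1}-\Phi_{C_2}\rangle=\langle R_Y,\Psi\rangle$. If $R_Y\geq0$ and $R_Y\neq0$, this number is positive for every prior.

Conversely, let $\Ycal$ be universal. The priors induce a convex set of linear functionals on the finite-dimensional space $\{R_Y:Y\in\Ycal\}$, and this set does not contain zero. By separation, some $R_Y\neq0$ satisfies $\langle R_Y,\Psi\rangle\geq0$ for all priors. This means that $R_Y\geq0$.
\end{pf}

We call such a $Y$ a \emph{certificate} for the pair $C_1,C_2$. Certificates also control the differential, so that uniqueness for all priors implies stability.

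\begin{cor}\label{cor_tangent}
Let $\Ycal$ be universal, $C\in\Cscr_+$, $0\neq V\in\Cfrak$, and $F=(CH)^{-1}VH$. Then $F^*Y+YF$ is nonzero and positive semidefinite for some $Y\in\Ycal$. For each prior, $\tau_\Ycal$ is therefore an injective immersion, and its restriction to any compact set has a Lipschitz inverse.
\end{cor}
\begin{pf}
Take a certificate for $C-tV$ and $C+tV$, with $t>0$ small. For $K=CH(I-t^2F^2)$ we have $W_1^{-1}K=I+tF$ and $W_2^{-1}K=I-tF$. Hence
\[
K^*R_YK=2t(F^*Y+YF).
\]
The differential of $\Phi_C$ along $V$ is $-F\Phi_C-\Phi_CF^*$. Its pairing with $Y$ is $-\langle F^*Y+YF,\Phi_C\rangle<0$. Thus the smooth map $\tau_\Ycal$ is an immersion. The last assertion holds for every smooth injective immersion.
\end{pf}

\subsection{Two facts about the filter bank}

\begin{lem}\label{lem_degree}
The following hold for every filter bank.
\begin{enumerate}[(i)]
\item For $V\in\Cbb^{m\times n}$, the function $\det(I-\zeta A)\det(VH)$ is a polynomial of degree at most $r$.
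\item Let $\Hcal_k$ be the space of all rows $aH$, where $a$ is a polynomial $1\times n$ row of degree at most $k$. Then
\[
\dim_\Cbb\Hcal_k\leq m(k+1)+r.
\]
\end{enumerate}
\end{lem}
\begin{pf}
The function in (i) is the determinant of
\[
\begin{bmatrix}I-\zeta A&B\\-V&0\end{bmatrix}.
\]
Choose state coordinates with $B=[I,0]^\top$ and expand along the last $m$ columns. Only $r$ of the remaining rows involve $\zeta$.

For (ii), the map $a\mapsto aH$ annihilates $b(I-\zeta A)$ whenever $\deg b\leq k-1$ and $bB=0$. These rows form a space of dimension $rk$, and $n(k+1)-rk=m(k+1)+r$.
\end{pf}

Let $\Wscr_p$ be the set of outer $m\times m$ polynomial matrices $W$ of degree at most $p$ such that $W(0)$ is lower triangular with positive diagonal. This is the set of factors $CH$ for the covariance extension bank, whose function $H$ is
\[
\Pi(\zeta):=[I,\zeta I,\dots,\zeta^pI]^\top.
\]

\begin{lem}\label{lem_regular}
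For a regular bank of order $p$ there is an outer matrix $\Theta$ such that $\Ycal$ is universal for this bank if and only if $\Theta^*\Ycal\Theta$ is universal for $\Pi$.
\end{lem}
\begin{pf}
By regularity there are $\Theta_0=I,\Theta_1,\dots,\Theta_{p+1}$ with $\sum_iA^{p+1-i}B\Theta_i=0$. Put $\Theta=\sum_i\Theta_i\zeta^i$. Expanding in powers of $\zeta$ gives $H\Theta=S\Pi$, where $S$ is $[B,\dots,A^pB]$ times a block triangular matrix with unit diagonal. So $S$ is nonsingular. Since $\Pi$ has full column rank everywhere, $\Theta$ is outer.

It follows that $C\mapsto W=CH\Theta$ is a bijection from $\Cscr_+$ onto $\Wscr_p$, and $\Phi_C=\Theta W^{-1}\Psi W^{-*}\Theta^*$.
\end{pf}

This congruence preserves dimension and nonatomicity. In the proofs of the lower bounds we may therefore take $H=\Pi$, so that $r=mp$.

\section{The least number of arbitrary moments}\label{SecExact}

We begin with a universal space.

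\begin{prop}\label{prop_sampling}
For every filter bank, the values of the spectral density at any $2r+1$ distinct points of $\Tbb$ define a universal moment space. Its dimension is $m^2(2r+1)$.
\end{prop}
\begin{pf}
Suppose that $\Phi_{C_1}$ and $\Phi_{C_2}$ agree at these points. Put $T=W_1W_2^{-1}$ and $a_i=\det(I-\zeta A)\det W_i$. By Lemma~\ref{lem_degree}(i) and Cramer's rule, $a_1$, $a_2$, $a_2T$, and $a_1T^{-1}$ are polynomial of degree at most $r$.

At a sampling point we have $T\Psi T^*=\Psi$, so $T$ is similar to a unitary matrix there. Hence the trigonometric polynomial
\[
\bar a_1a_2\left(\tr T-\overline{\tr T^{-1}}\right),
\]
of degree at most $r$, has $2r+1$ zeros and vanishes identically. Both $\tr T$ and $\tr T^{-1}$ are analytic on the closed disc, so they are constant. The matrix $T(0)$ is triangular with positive diagonal entries $t_i$. Thus
\[
\tr T\equiv\tfrac12\sum_i(t_i+t_i^{-1})\geq m.
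\]
A matrix that is similar to a unitary one and has trace at least $m$ is the identity. So $a_2(T-I)$ vanishes at $2r+1$ points. We conclude that $T\equiv I$ and $C_1=C_2$.
\end{pf}

For the converse we show that a large class of functions occur as differences of two densities with a common prior. Let $\Pcal$ be the real space of $\Hfrak_m$-valued trigonometric polynomials. In the rest of this section, zeros of a trigonometric polynomial are counted on $\Tbb$ only.

\begin{lem}\label{lem_difference}
Let $m\geq2$, $p\geq1$, and $X\in\Pcal$. Let $s\in\Cbb^{1\times m}$ have last entry $s_m>0$. Suppose that $sXs^*$ has at most $2mp$ zeros, that they are simple, and that $X$ vanishes at each of them. Then there are distinct $W_1,W_2\in\Wscr_p$ and a rational prior $\Psi$ such that
\[
W_2^{-1}\Psi W_2^{-*}-W_1^{-1}\Psi W_1^{-*}
\]
is a nonzero constant multiple of $X$.
\end{lem}
\begin{pf}
The zeros of $sXs^*$ are sign changes, so their number is even. List them in cyclic order as $\zeta_1,\dots,\zeta_{2\ell}$, where $\ell\leq mp$. We first construct a rational function $f$ of degree at most $mp$ with these properties:
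\begin{enumerate}[(a)]
\item $f$ is analytic on the closed disc and omits the value $(-1)^m$ there;
\item $f(0)=0$, and $f$ has no zero on $\Tbb$;
\item the zeros of $1-|f|^2$ on $\Tbb$ are exactly the $\zeta_j$, and they are simple.
\end{enumerate}
If $\ell=0$, take $f=\zeta/2$. Otherwise consider
\[
h(\zeta)=\gamma\prod_{j=1}^{\ell}\frac{\zeta-\zeta_{2j}}{\zeta-\zeta_{2j-1}}.
\]
Its zeros and poles interlace. So for a suitable unimodular $\gamma$, it is real on $\Tbb$ and maps the open disc into the upper half-plane. Let $h_0=h(0)$ and $h_1=e^{2i\alpha}\bar h_0$. For small $\alpha>0$, the point $h_1$ lies in the lower half-plane and $\re h_1\neq\re h_0$. Put
\[
f=\kappa\,\frac{h-h_0}{h-h_1},\qquad|\kappa|=1.
\]
Then $f$ is analytic on the closed disc and satisfies (b). On $\Tbb$,
\[
1-|f|^2=\frac{2h\,\re(h_0-h_1)}{|h-h_1|^2},
\]
which gives (c). The point $-e^{i\alpha}$ lies in the lower half-plane and is equidistant from $h_0$ and $h_1$. Hence $f$ omits a unimodular value, and we choose $\kappa$ to make that value $(-1)^m$.

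Factor $f=f_1\cdots f_m$ with $f_i=n_i/d_i$. Here $n_i,d_i$ are polynomials of degree at most $p$ without zeros on $\Tbb$, each $d_i$ is outer with $d_i(0)=1$, and $n_1(0)=0$. Put $D=\diag(d_1,\dots,d_m)$ and define the weighted cyclic shift
\[
J=f_1e_1e_m^*+\sum_{i=2}^mf_ie_ie_{i-1}^*.
\]
Then $J^m=fI$, the matrix $J(0)$ is strictly lower triangular, and $DJ$ is polynomial of degree at most $p$. By (a), $I+J$ is outer. We fix $c\in(0,1)$ so close to $1$ that $I+cJ$ and $cI+J$ are outer.

By (c), the rational function $M=X/(1-f^*f)$ has no pole on $\Tbb$, and $sMs^*$ has no zero there. Replacing $X$ by $-X$ if necessary, assume that $sMs^*>0$. Let $S$ be the lower triangular matrix with rows $\varepsilon e_1^*,\dots,\varepsilon e_{m-1}^*,s$, and put
\[
P=\sum_{j=0}^{m-1}J^jSMS^*(J^j)^*.
\]
As $\varepsilon\to0$, $SMS^*$ tends uniformly on $\Tbb$ to $(sMs^*)e_me_m^*$. At each point of $\Tbb$, the vectors $J^je_m$, $0\leq j<m$, form a basis. So we can fix $\varepsilon>0$ with $P>0$ on $\Tbb$. The sum telescopes to give
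\[
P-JPJ^*=(1-|f|^2)SMS^*=SXS^*.
\]
Now set
\[
W_1=D(I+cJ)S,\qquad W_2=D(cI+J)S,
\]
and $\Psi=KPK^*$ with $K=D(I+cJ)(cI+J)$. Both $W_1$ and $W_2$ belong to $\Wscr_p$, and $\Psi$ is a rational prior. Since $W_2^{-1}K=S^{-1}(I+cJ)$ and $W_1^{-1}K=S^{-1}(cI+J)$, the difference of the two densities is
\[
(1-c^2)S^{-1}(P-JPJ^*)S^{-*}=(1-c^2)X.
\]
In particular $W_1\neq W_2$.
\end{pf}

\begin{thm}\label{thm_exact}
For a regular filter bank with $m\geq2$ and order $p\geq1$, the least dimension of a universal moment space is
\[
m^2(2mp+1).
\]
For every moment space of smaller dimension, the map $(\ref{tau})$ fails to be injective for some rational prior.
\end{thm}
\begin{pf}
Proposition~\ref{prop_sampling} gives the upper bound. For the rest, take $H=\Pi$ and suppose that $\dim\Ycal<m^2(2r+1)$. Let $\Ycal^\perp$ be the annihilator of $\Ycal$ in $\Pcal$. It suffices to find $X\in\Ycal^\perp$ and $s$ as in Lemma~\ref{lem_difference}.

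For a nonzero row $s$, put $\Pcal_s=\{X\in\Pcal:sXs^*\equiv0\}$. A Hermitian measure annihilates $\Pcal_s$ if and only if it equals $s^*s\,\sigma$ for a real scalar measure $\sigma$. Let $\Ycal_s$ consist of the members of $\Ycal$ of this form.

\emph{Step 1: few zeros.} Choose $m^2$ rows $s$ for which the matrices $s^*s$ form a basis of $\Hfrak_m$. The sum of the corresponding spaces $\Ycal_s$ is direct, so one of them has dimension at most $2r$. For that $s$ there is a real trigonometric polynomial $g\neq0$ of degree at most $r$ with $\int g\,d\sigma=0$ whenever $s^*s\,\sigma\in\Ycal_s$.

Thus $gI/(ss^*)$ annihilates $\Ycal_s$. The range of the natural map $\Pcal_s\to\Ycal'$ is the annihilator of $\Ycal_s$. Subtracting a suitable element of $\Pcal_s$, we obtain $X\in\Ycal^\perp$ with $sXs^*=g$.

The function $g$ has at most $2r$ zeros, counted with multiplicity. By Rouch\'e's theorem, this bound persists under the small perturbations of bounded degree that we make next.

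\emph{Step 2: simple zeros.} Suppose that $g$ has a multiple zero. A prime will denote differentiation along $\Tbb$. At any given point, the functional $X_1\mapsto(sX_1s^*)'$ on $\Pcal$ is unbounded in the supremum norm. So it is not a member of $\Ycal$, and it does not vanish on all of $\Ycal^\perp$. A real vector space is not a finite union of proper subspaces. Hence there is $X_1\in\Ycal^\perp$ such that $g_1=sX_1s^*$ has nonzero derivative at every zero of $g$.

The functions $g$ and $g_1$ are linearly independent, so $gg_1'-g'g_1$ has finitely many zeros. Every multiple zero of $g+tg_1$ is one of them. No point is a multiple zero for two values of $t$, because $g$ and $g_1'$ have no common zero. So for all small $t\neq0$, the zeros of $g+tg_1$ are simple. We replace $X$ by $X+tX_1$.

\emph{Step 3: avoiding atoms.} The measure $\nu$ has at most countably many atoms. If $X(\zeta)\neq0$, the rows $s$ with $sX(\zeta)s^*=0$ form a Lebesgue null set. After a small perturbation of $s$, we may therefore assume that $s_m\neq0$, and that $X$ vanishes at every atom where $sXs^*$ does. The zeros $\zeta_j$ of $sXs^*$ remain simple, and there are at most $2r$ of them. Multiplying $s$ by a unimodular number makes $s_m>0$.

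\emph{Step 4: making $X$ vanish at the $\zeta_j$.} We seek $X_2\in\Pcal_s$ that annihilates $\Ycal$ and has $X_2(\zeta_j)=X(\zeta_j)$ for all $j$. These are finitely many linear equations. They are solvable provided that $\sum_j\tr M_jX(\zeta_j)=0$ whenever $Y\in\Ycal$ and $M_j\in\Hfrak_m$ satisfy
\[
Y+\sum_jM_j\delta_{\zeta_j}=s^*s\,\sigma
\]
for some real measure $\sigma$. If $\zeta_j$ is an atom of $\nu$, then $X(\zeta_j)=0$ by Step~3. Otherwise $Y$ has no mass at $\zeta_j$, so $M_j$ is a multiple of $s^*s$, and $\tr M_jX(\zeta_j)=0$ again. Thus $X_2$ exists.

The function $X-X_2$ belongs to $\Ycal^\perp$ and satisfies the hypotheses of Lemma~\ref{lem_difference}. This completes the proof.
\end{pf}

\section{Uniqueness from covariance lags}\label{SecLags}

Values at single frequencies are not covariances of filter outputs, so we now look for a nonatomic universal space. Let $\Ycal_L$ consist of the densities $H^*XH$ with respect to $d\theta/2\pi$, where $X$ is a Hermitian $n\times n$ trigonometric polynomial of degree at most $L$. Knowing these moments is the same as knowing
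\[
\E\,x(t+j)x(t)^*,\qquad j=0,\dots,L.
\]
The original problem (\ref{statecov}) is the case $L=0$.

The test function in \cite{Zhu17} is taken from $\Ycal_0$. With more lags available, a certificate can be built from the Schur--Cohn matrix of a characteristic polynomial. The use of this matrix as a Lyapunov function goes back to \cite{Parks64} and \cite{Kalman65}. Here it is applied at each frequency, and the point is to control the degree in $\zeta$.

\begin{prop}\label{prop_lags}
For every filter bank with $m\geq2$, the space $\Ycal_L$ is universal when
\[
L=2r-\left\lceil\frac r{m-1}\right\rceil.
\]
\end{prop}
\begin{pf}
Write $L=r+k$ with $k=\lfloor(m-2)r/(m-1)\rfloor$. Let $C_1\neq C_2$ and $T=W_1W_2^{-1}$. Let $\rho\geq1$ be the rank of $T-I$ over $\Cbb(\zeta)$, and put $d=\min(\rho+1,m)\geq2$.

\emph{Step 1: a chain of rows.} Consider polynomial $1\times m$ rows $b_0,\dots,b_{d-2}$ of degree at most $k$, subject to
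\[
b_jW_1=b_{j+1}W_2,\qquad0\leq j\leq d-3.
\]
Each equation takes place in $\Hcal_k$. By Lemma~\ref{lem_degree}(ii), the solutions form a space of dimension at least
\[
m(k+1)-(d-2)r.
\]
A solution is determined by $b_0$, since $b_j=b_0T^j$. A row with $b_0T=b_0$ is determined by a fixed set of $m-\rho$ of its entries. The solutions with this property thus span at most $(m-\rho)(k+1)$ dimensions. Since $\rho\geq d-1$, we have
\[
k+1>\frac{m-2}{m-1}\,r\geq\frac{d-2}{\rho}\,r.
\]
So some solution has $b_0T\neq b_0$.

Put $v=b_0T^{-1}$, $u_0=b_0W_2$, and $u_j=b_{j-1}W_1$ for $1\leq j<d$. Then $vT\neq v$, all $u_j$ lie in $\Hcal_k$, and
\begin{equation}\label{chain}
u_jW_1^{-1}=vT^j,\qquad u_jW_2^{-1}=vT^{j+1}.
\end{equation}

\emph{Step 2: the Schur--Cohn certificate.} Define
\[
\chi(\lambda)=\frac{\det(I-\zeta A)\det(\lambda W_2-W_1)}{(\lambda-1)^{m-d}}
=\sum_{j=0}^d\chi_j(\zeta)\lambda^j.
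\]
The row space of $T-I$ is invariant under $T$, and $T$ acts as the identity on the quotient, which has dimension $m-\rho$. Hence the division is exact. Moreover $\chi(T)=0$. For $d=m$ this is the Cayley--Hamilton theorem. For $d<m$, the polynomial $\chi$ is a scalar multiple of $\lambda-1$ times the characteristic polynomial of $T$ on that row space. By Lemma~\ref{lem_degree}(i), each $\chi_j$ is a polynomial of degree at most $r$.

Let $\chi^\sharp(\lambda)=\sum_j\chi_{d-j}^*\lambda^j$. For $\zeta\in\Tbb$, the Hermitian Schur--Cohn matrix $(S_{ij})$ is defined by
\[
\sum_{i,j=0}^{d-1}S_{ij}\bar\mu^i\lambda^j=
\frac{\overline{\chi^\sharp(\mu)}\chi^\sharp(\lambda)-\overline{\chi(\mu)}\chi(\lambda)}{1-\bar\mu\lambda}.
\]
Its entries are integer combinations of the products $\bar\chi_i\chi_j$, so they are trigonometric polynomials of degree at most $r$. Therefore
\[
Y:=\sum_{i,j}S_{ij}u_i^*u_j\in\Ycal_L.
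\]
Multiply the defining identity by $1-\bar\mu\lambda$ and replace each monomial $\bar\mu^i\lambda^j$ by $(vT^i)^*(vT^j)$. Using (\ref{chain}) and $\chi(T)=0$, we obtain
\[
R_Y=w^*w,\qquad w=v\chi^\sharp(T).
\]
If $w\not\equiv0$, then $Y$ is a certificate.

\emph{Step 3: the case $w\equiv0$.} Let $\pi$ be the monic polynomial over $\Cbb(\zeta)$ of least degree with $v\pi(T)=0$. It divides both $\chi$ and $\chi^\sharp$. For $|\zeta|\leq1$, the roots of $\chi$ are eigenvalues of $T(\zeta)$. For $|\zeta|\geq1$, the roots of $\chi^\sharp$ are conjugates of eigenvalues of $T(1/\bar\zeta)^{-1}$. Both sets of roots are bounded because $T$ is outer.

The coefficients of $\pi$ are thus bounded rational functions, and so they are constant. The roots of $\pi$ are then eigenvalues of $T(0)$, which are positive. Also $\deg\pi\leq d$, and $\pi$ is neither $1$ nor $\lambda-1$.

For a polynomial $q=\sum q_j\lambda^j$ with constant coefficients and degree less than $d$, write
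\[
u[q]=\sum_jq_ju_j\in\Hcal_k.
\]
Suppose first that $\pi$ has a root $\alpha\neq1$. Put $q=\pi/(\lambda-\alpha)$ and $v_1=vq(T)\neq0$. Then $v_1T=\alpha v_1$, and
\[
Y=(1-\alpha^2)^{-1}u[q]^*u[q]
\]
gives $R_Y=v_1^*v_1$.

Otherwise $(\lambda-1)^2$ divides $\pi$. Put $q^{(i)}=\pi/(\lambda-1)^i$ and $v_i=vq^{(i)}(T)$ for $i=1,2$. Then $v_1\neq0$, $v_1T=v_1$, and $v_2T=v_2+v_1$. Now
\[
Y=-\tfrac12\left(u[q^{(1)}]^*u[q^{(2)}]+u[q^{(2)}]^*u[q^{(1)}]\right)
\]
gives $R_Y=v_1^*v_1$. So $\Ycal_L$ contains a certificate in every case, and Proposition~\ref{prop_criterion} applies.
\end{pf}

For $H=\Pi$, the space $\Ycal_L$ of this proposition consists of the Hermitian trigonometric polynomials of degree at most
\begin{equation}\label{N}
N:=p+L=2mp-\left\lceil\frac p{m-1}\right\rceil.
\end{equation}
In other words, the covariances of $y$ at lags $0,\dots,N$ determine the model for every prior.

\section{The least number of nonatomic moments}\label{SecNonatomic}

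We now show that no nonatomic space is much smaller. Until Theorem~\ref{thm_nonatomic}, let $m\geq2$, $p\geq1$, and $H=\Pi$, and let $\Ycal$ be a nonatomic universal space. We fix a norm on $\Ycal$ and versions of the densities of a basis. Convergence in $\Ycal$ then implies pointwise convergence of densities.

\subsection{Moments of rank one}

The first lemma passes from the left matrix fractions in Corollary~\ref{cor_tangent} to right matrix fractions.

\begin{lem}\label{lem_closure}
Let $F=ED^{-1}$, where $D,E$ are $m\times m$ polynomial matrices of degree at most $p$ and $D$ is outer. Suppose that $F(0)$ is lower triangular with real diagonal. Then some $Y\in\Ycal$ of norm one satisfies $F^*Y+YF\geq0$.
\end{lem}
\begin{pf}
The controller form gives a realization
\[
F=F(0)+\zeta\mathsf C(I-\zeta\mathsf A)^{-1}\mathsf B
\]
with $\mathsf A$ Schur stable of size $mp$. Suppose first that the square matrix with block rows $\mathsf C,\mathsf{CA},\dots,\mathsf{CA}^{p-1}$ is nonsingular. Then there are $K_0=I,K_1,\dots,K_p$ with $\sum_jK_j\mathsf{CA}^{p-j}=0$. Put $W=\sum_jK_j\zeta^j$.

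The matrix $\mathsf A$ is similar to a block companion matrix of $W$, so $\det W=\det(I-\zeta\mathsf A)$ and $W\in\Wscr_p$. The product $WF$ is polynomial of degree at most $p$, with constant term $F(0)$. Corollary~\ref{cor_tangent} now gives $Y$, the case $F=0$ being trivial.

The nonsingularity condition holds for a dense set of pairs $(\mathsf C,\mathsf A)$. The general case follows by taking a limit on the unit sphere of $\Ycal$.
\end{pf}

From now on, put $k=(m-1)p$. Call a polynomial $1\times m$ row $u$ \emph{admissible} if $\deg u\leq k$ and $u(0)=e_m^*$. One such row is
\[
u^\circ=(\zeta^{(m-1)p},\dots,\zeta^p,1).
\]
The next proposition forces many scalar multiples of $u^*u$ into the moment space. The idea is to apply Lemma~\ref{lem_closure} to a function whose left eigenvectors are all nearly parallel to $u$.

\begin{prop}\label{prop_rankone}
There is a constant unitary matrix $U$ such that, for every admissible $u$ close enough to $u^\circ$, the real space
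\[
\Ucal_u:=\{\sigma\in L^1(\nu;\mathbb R):\ \sigma\,u^*u\in U\Ycal U^*\}
\]
has dimension at least $2r+1$.
\end{prop}
\begin{pf}
\emph{Step 1: constant matrices.} Consider the lower triangular matrix with entries $1/m$ on the diagonal and $2/m$ below it. Its Hermitian part is an orthogonal projection of rank one. So it is unitarily similar to a matrix
\[
M=\Omega+e_me_m^*,\qquad\Omega^*=-\Omega.
\]
All eigenvalues of $M$ equal $1/m$. In particular, no eigenvector of $\Omega$ is orthogonal to $e_m$.

Put $\Delta_\varepsilon=\diag(1,\dots,1,\varepsilon)$ and $M_\varepsilon=\Delta_\varepsilon M\Delta_\varepsilon^{-1}$. Choose unitary matrices $U_\varepsilon$ such that $U_\varepsilon^*M_\varepsilon U_\varepsilon$ is lower triangular. Fix a sequence $\varepsilon\to0$ along which $U_\varepsilon$ converges, and let $U$ be the limit.

\emph{Step 2: polynomial matrices.} Let $u$ be admissible. The map $q\mapsto uq$ sends polynomial columns of degree at most $p$ that vanish at $0$ to scalar polynomials of degree at most $r$ that vanish at $0$. Both spaces have dimension $mp$. The map is bijective for $u=u^\circ$, and hence for $u$ near $u^\circ$.

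For such $u$ there is thus a unique polynomial matrix $D$ of degree at most $p$ with
\[
D(0)=I,\qquad uD=e_m^*.
\]
It depends continuously on $u$. For $u^\circ$, its columns are $e_j-\zeta^pe_{j+1}$ for $j<m$, and $e_m$, so that $\det D=1$. Hence $D$ is outer for $u$ near $u^\circ$. Fix such a row $u$, close enough to $u^\circ$ that it has no zero on $\Tbb$.

Let $g$ be a real trigonometric polynomial of degree at most $r$ with mean $g_0\neq0$. Write $g=\re\phi$, where $\phi$ is a polynomial of degree at most $r$ and $\phi(0)=g_0$. Choose $q$ as above with $uq=\phi-g_0$, and define
\[
\hat F_\varepsilon=(g_0DM_\varepsilon+qe_m^*)D^{-1}.
\]
Since $\hat F_\varepsilon(0)=g_0M_\varepsilon$, Lemma~\ref{lem_closure} applies to $U_\varepsilon^*\hat F_\varepsilon U_\varepsilon$. Conjugating back, we obtain $Y_\varepsilon\in U_\varepsilon\Ycal U_\varepsilon^*$ with
\begin{equation}\label{lyap}
\hat F_\varepsilon^*Y_\varepsilon+Y_\varepsilon\hat F_\varepsilon\geq0\qquad\nu\text{-a.e.}
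\end{equation}
Along a subsequence, $Y_\varepsilon$ converges pointwise to a nonzero element $Y$ of $U\Ycal U^*$.

\emph{Step 3: the form of the limit.} Define
\[
F_\varepsilon=(D\Delta_\varepsilon)^{-1}\hat F_\varepsilon D\Delta_\varepsilon
=g_0M+\varepsilon\Delta_\varepsilon^{-1}D^{-1}q\,e_m^*.
\]
We have $\varepsilon\Delta_\varepsilon^{-1}\to e_me_m^*$ and $e_m^*D^{-1}=u$. So $F_\varepsilon$ converges to
\[
F_0=g_0\Omega+\phi\,e_me_m^*,\qquad F_0+F_0^*=2g\,e_me_m^*.
\]
Fix a point of $\Tbb$ at which $g\neq0$ and (\ref{lyap}) holds for the whole sequence. Since $\nu$ has no atoms, almost every point qualifies. All matrices in this step are evaluated at that point.

If $F_0x=\lambda x$ with $\|x\|=1$, then $\re\lambda=g|x_m|^2$. Moreover $x_m\neq0$, since otherwise $x$ would be an eigenvector of $\Omega$ orthogonal to $e_m$. The spectrum of $F_0$ thus lies strictly on one side of the imaginary axis. For small $\varepsilon$, the Lyapunov operators of $F_\varepsilon$ and $F_\varepsilon^*$ therefore have uniformly bounded inverses. In particular, the solution of
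\[
F_\varepsilon Q_\varepsilon+Q_\varepsilon F_\varepsilon^*=2g\,e_me_m^*
\]
satisfies $Q_\varepsilon\to I$.

Put $Z_\varepsilon=\Delta_\varepsilon D^*Y_\varepsilon D\Delta_\varepsilon$ and $R_\varepsilon=F_\varepsilon^*Z_\varepsilon+Z_\varepsilon F_\varepsilon$. By (\ref{lyap}), $R_\varepsilon\geq0$. For small $\varepsilon$ we get
\[
2g\,(Z_\varepsilon)_{mm}=\tr R_\varepsilon Q_\varepsilon
\geq\tfrac12\|R_\varepsilon\|\geq c\|Z_\varepsilon\|,
\]
with $c>0$ independent of $\varepsilon$. Consider the matrix
\[
D^*Y_\varepsilon D=\Delta_\varepsilon^{-1}Z_\varepsilon\Delta_\varepsilon^{-1}.
\]
The product of $g$ with its $(m,m)$ entry is nonnegative, and every other entry is $O(\varepsilon)$ times that entry. In the limit, $D^*YD=\sigma e_me_m^*$ with $g\sigma\geq0$. Equivalently, $Y=\sigma\,u^*u$.

\emph{Step 4: the dimension.} We have found a nonzero $\sigma\in\Ucal_u$ with $g\sigma\geq0$ almost everywhere. Taking limits on the unit sphere of $\Ucal_u$ removes the restriction $g_0\neq0$.

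If $\dim\Ucal_u\leq2r$, we can choose $g\neq0$ with $\int g\sigma\,d\nu=0$ for all $\sigma\in\Ucal_u$. The function $\sigma$ associated with this $g$ then satisfies $g\sigma=0$ almost everywhere. Since $g$ has finitely many zeros and $\nu$ has no atoms, $\sigma=0$. This is a contradiction.
\end{pf}

\subsection{Counting the dimension}

It remains to add up the contributions of the different rows $u$. We do so by passing to a space of initial terms, a standard device in the theory of Gr\"obner bases; cf.\ \cite[Chapter~15]{Eisenbud95}.

\begin{thm}\label{thm_nonatomic}
For a regular filter bank with $m\geq2$ and order $p\geq1$, let $\delta$ be the least dimension of a nonatomic universal moment space. Then
\begin{align}
\delta&\geq m^2(2mp+1)+2m(m-1)(mp-1),\label{lower}\\
\delta&\leq m^2(2N+1),\label{upper}
\end{align}
with $N$ as in $(\ref{N})$. In particular,
\[
(4m-3)m^2p<\delta<4m^3p.
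\]
\end{thm}
\begin{pf}
By Lemma~\ref{lem_regular} we may take $H=\Pi$. Proposition~\ref{prop_lags} gives (\ref{upper}).

To prove (\ref{lower}), let $\Ycal$ be nonatomic and universal, and let $U$ be as in Proposition~\ref{prop_rankone}. Let $\mathcal Z$ be the complex span of $U\Ycal U^*$, so that $\dim_\Cbb\mathcal Z=\dim\Ycal$. Let $\Ecal\subset L^1(\nu)$ be the finite-dimensional complex span of the entries of its members.

For admissible rows $u,v$, define a subspace of $\Ecal^{m\times m}$ by
\[
\mathcal K(v,u)=\{Z:\ v_m^*u_mZ=Z_{mm}\,v^*u\}.
\]
Its members are the elements of $\Ecal^{m\times m}$ of the form $\sigma v^*u$, with $\sigma$ a measurable scalar function. We claim that
\begin{equation}\label{property}
\dim_\Cbb\big(\mathcal Z\cap\mathcal K(v,u)\big)\geq2r+1
\end{equation}
for all admissible $u,v$. This is a rank condition on a linear map between fixed finite-dimensional spaces. It is expressed by the vanishing of polynomials in the coefficients of $u$ and the conjugates of the coefficients of $v$. By Proposition~\ref{prop_rankone}, these polynomials vanish when $v=u$ lies in a nonempty open set of admissible rows. A polynomial $P(a,b)$ with $P(a,\bar a)=0$ on an open set is zero. This proves the claim.

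For $t>0$, let $\mathcal Z^t$ be obtained from $\mathcal Z$ by multiplying the $(i,j)$ entry of each member by $t^{mi+j}$. This amounts to multiplication by diagonal matrices on both sides. A diagonal rescaling of an admissible row is a scalar multiple of an admissible row, so $\mathcal Z^t$ also satisfies (\ref{property}).

The exponents $mi+j$ are distinct. Choose a basis of $\mathcal Z$ in echelon form for the order of these exponents. It shows that, as $t\to0$, the space $\mathcal Z^t$ converges in the Grassmannian of $\Ecal^{m\times m}$ to a space
\[
\mathcal Z^0=\bigoplus_{i,j}\Ecal_{ij}\,e_ie_j^*,\qquad\Ecal_{ij}\subset\Ecal,
\]
of the same dimension. The dimension of the intersection with a fixed subspace cannot drop in a limit. So $\mathcal Z^0$ satisfies (\ref{property}) as well.

Since $\nu$ has no atoms, the measurable functions modulo null sets form a vector space over $\Cbb(\zeta)$. Choose a basis of the $\Cbb(\zeta)$-span of $\Ecal$. Every element of this span then becomes a vector of rational functions, which we may evaluate at complex points. Outside a finite set $\Xi$ containing $0$, no element of $\Ecal$ has a pole.

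Put $k_m=k$ and $k_j=k-1$ for $j<m$. Fix $(i,j)$. We choose $k_i+k_j$ distinct points outside $\Xi$, one after another. As long as some nonzero element of $\Ecal_{ij}$ vanishes at all previous points, we take the next point where that element does not vanish. The subspace $\Ecal_{ij}^0$ of elements vanishing at all the chosen points then satisfies
\begin{equation}\label{drop}
\dim\Ecal_{ij}^0\leq\max(0,\dim\Ecal_{ij}-k_i-k_j).
\end{equation}

There are admissible rows $u,v$ such that $u_j\not\equiv0$ vanishes at $k_j$ of these points, $v_i^*\not\equiv0$ vanishes at the other $k_i$, and all other entries of $u$ and $v$ are nonzero monomials. Let $\sigma v^*u\in\mathcal Z^0$. Since $m\geq2$, there are indices $i'\neq i$ and $j'\neq j$. The entry $\sigma v_{i'}^*u_{j'}$ lies in $\Ecal$, so $\sigma$ has no pole at the chosen points. Hence $\sigma v_i^*u_j\in\Ecal_{ij}^0$.

This entry determines $\sigma$, so (\ref{property}) gives $\dim\Ecal_{ij}^0\geq2r+1$. By (\ref{drop}),
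\[
\dim\Ecal_{ij}\geq2r+1+k_i+k_j.
\]
Summing over $i,j$ and using $\sum_jk_j=(m-1)(mp-1)$ proves (\ref{lower}).

Finally, the right-hand side of (\ref{lower}) equals
\[
4m^3p-2m^2p-m^2+2m,
\]
which exceeds $(4m-3)m^2p$. Also $N\leq2mp-1$, so the right-hand side of (\ref{upper}) is less than $4m^3p$.
\end{pf}

The theorem limits what can be gained by tuning the filters that produce the data.

\begin{cor}\label{cor_banks}
Let $G$ be regular with $m\geq2$ and order $p\geq1$. Suppose that the state covariance of a second filter bank, with $m$ inputs and $\tilde n$ states, determines $C$ in $(\ref{family})$ for every prior. Then
\[
\tilde n\geq(2m-1)mp+1.
\]
\end{cor}
\begin{pf}
This state covariance defines a nonatomic moment space of dimension $m(2\tilde n-m)$; see \cite[Proposition~3.1]{FPZ12}. Now apply (\ref{lower}).
\end{pf}

\begin{rem}
For covariance extension, the lags $0,\dots,N$ are the state covariance of a delay line with $m(N+1)\leq2m^2p$ states. By Corollary~\ref{cor_banks}, a universal window of lags starting at $0$ must reach lag $(2m-1)p$. This equals $N$ when $m=2$ or $p=1$. In the smallest case, $m=2$ and $p=1$, the model has $12$ real parameters. A universal space needs $20$ moments, a nonatomic one needs at least $24$, and the $28$ moments given by lags $0,\dots,3$ suffice.
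\end{rem}

\section{Conclusion}

For regular filter banks with $m\geq2$ channels and order $p\geq1$, we have found the exact number of linear moments needed to determine the parametric spectral density for every prior. For nonatomic moments we have found this number up to a factor $1+O(1/m)$. Both numbers exceed the number of parameters by a factor of order $m$. Universal systems are therefore overdetermined: they give uniqueness and stability for data generated by the model, but arbitrary data need not be matched. The exact value in the nonatomic case, and the corresponding lower bounds for real coefficients or nonregular filter banks, are not settled here.

\end{document}
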